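\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\p}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\e}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\NEW}{\texttt{NEW}}
\newcommand{\EMP}{\texttt{EMP}}
\newcommand{\GAP}{\texttt{GAP}}
\newcommand{\SV}{\texttt{SV}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Optimal Growth of Latin Hypercube Samples\\ for Sequential Sampling in Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sequential procedures that use Latin Hypercube Sampling (LHS) redraw their sample whenever its size increases. This paper determines how much redrawing is necessary. For every schedule of sample sizes and every dimension, it finds the least number of points that must be inserted to keep the sample Latin, up to an absolute constant. Passing through the sizes $1,\ldots,N$ takes $\Theta(N^{3/2})$ insertions. This solves, in order of magnitude, the version of Steinhaus's 17-point problem in which points may be replaced. A simple online procedure attains this order. Its estimators are unbiased, and for a class of integrands that includes bounded two-stage linear programs with fixed recourse, they have the limiting distribution of LHS and give valid sequential procedures. The paper also finds the optimal order under two other requirements. It is $N^{3/2}+N^2/\Gamma$ if the variance must be at most $\Gamma\ge8$ times that of random sampling for every integrand, and it is $\min\{N^{3/2},N^2/D\}$ if $D$ strata may be empty.
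\end{abstract}

\section{Introduction}
\label{sec:intro}

A stochastic program asks for a solution of
\begin{equation}
\tag{SP}\label{SP}
\min_{x\in X}\ \e{f(x,\tilde\xi)},
\end{equation}
where $X$ is a set of feasible decisions and $\tilde\xi$ is a random vector with $d$ components. The expectation can rarely be computed, so it is replaced by an average over $n$ scenarios. Because an adequate $n$ is not known in advance, sequential procedures work through sample sizes $n_1\le n_2\le\cdots$ until a candidate solution passes a test of quality.

\citet{park2020} justified the use of Antithetic Variates (AV) and Latin Hypercube Sampling (LHS) in these procedures. They also pointed out a drawback of LHS (their Section 3.3). Independent and identically distributed (IID) samples and AV samples can be enlarged by appending scenarios. A Latin hypercube has one point in each of $n$ equal strata along every coordinate, and these strata move when $n$ changes. Their LHS procedure therefore starts over at every iteration. This gives up the work attached to individual scenarios, such as generated data, second-stage bases and cuts.

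This paper asks how much of that loss is unavoidable. If a sample must be a Latin hypercube at each of the sizes $n_1,\ldots,n_K$, how many points have to be inserted along the way? Can the minimum be reached without losing the variance reduction of LHS?

\subsection{Related Literature}

LHS is due to \citet{mckay1979}. Its asymptotic variance was found by \citet{stein1987} and its Central Limit Theorem (CLT) by \citet{owen1992}. \citet{owen1997} showed that its variance is never more than $n/(n-1)$ times that of IID.

Methods for enlarging a Latin hypercube fall into three groups. The first keeps every point and restricts the sizes, typically to successive multiples \citep{tong2006,sallaberry2008,qian2009}. The second keeps every point and accepts some empty strata \citep{sheikholeslami2017,boschini2025}. The third deletes points that come to share a stratum and fills the empty strata with new points \citep{wang2003,liu2015}. We are not aware of a result that gives the optimal number of replacements over a sequence of sizes.

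The closest lower bounds concern a question of \citet{steinhaus1964}: is there a sequence in $[0,1)$ whose first $n$ terms occupy all $n$ strata for every $n\le N$? There is one only for $N\le17$ \citep{berlekamp1970,warmus1976}. If the first $n+D$ terms may be used, \citet{konyagin2021} proved that the largest $N$ is linear in $D$, and \citet{anholcer2021} placed it asymptotically between $2.25D$ and $5.52D$. These results treat sequences from which no point is ever removed. Here, any point may be removed at any time, and the schedule of sizes is arbitrary.

\subsection{Contributions}

The main result, Theorem~\ref{thm:main}, shows that the least number of insertions is, up to an absolute constant, the value of a one-dimensional facility location problem built from the schedule. The lower bound rests on two facts. A Latin hypercube of size $n$ that can be enlarged cheaply must show a strong local periodicity at frequency $n$, $2n$ or $3n$. On the other hand, one set of points can show only a bounded number of well-separated periodicities. So the sample has to be renewed as $n$ drifts.

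The second contribution is an online randomized procedure. Over $K$ iterations it inserts at most $5n_K\sqrt K$ points in any dimension, whereas redrawing inserts on the order of $n_KK$ for the usual schedules. This is optimal for arithmetic and polynomial schedules. For bounded integrands of bounded variation along coordinate lines, the procedure has the asymptotic variance and CLT of LHS, and it supports sequential sampling with sublinear sample sizes (Theorems~\ref{thm:alg}, \ref{thm:clt} and \ref{thm:seq}).

Third, we show that some restriction on the integrand is necessary. A worst-case variance guarantee like Owen's forces a number of insertions proportional to $n$ at every step (Theorem~\ref{thm:var}). Table~\ref{tb:summary} collects the resulting orders when the sample grows one point at a time.

\begin{table}[htb]
\centering
\caption{Least (Expected) Number of Insertions for the Sizes $1,\ldots,N$, in Any Dimension}
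\label{tb:summary}
{\small
\begin{tabular}{ll}\toprule
Requirement at every size & Order\\ \midrule
Latin hypercube & $N^{3/2}$\\
Latin hypercube, unbiased, variance at most $\Gamma\ge8$ times IID for all integrands & $N^{3/2}+N^2/\Gamma$\\
At most $D$ empty strata per coordinate, $1\le D\le N$ & $\min\{N^{3/2},N^2/D\}$\\ \bottomrule
\end{tabular}}
\end{table}

We count a point each time it enters the sample. If discarded points can be recalled for free, the problem changes, and Proposition~\ref{prop:recall} gives a near-linear bound for that model in fixed dimension. The constants in our lower bounds are far from sharp.

\subsection{Organization}

Section~\ref{sec:back} reviews sequential sampling and defines the cost of growth. Section~\ref{sec:proc} describes the growth procedure, and Section~\ref{sec:the} contains the main results and proofs. Section~\ref{sec:recall} treats free recall, and Section~\ref{sec:con} concludes.

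\section{Background on Sequential Sampling with LHS}
\label{sec:back}

We assume that $\tilde\xi$ has independent components and is generated by the inverse transform from a uniform vector $u\in[0,1)^d$. We absorb this transform into $f$ and write $f(x,u)$. Integrals and variances of functions on the unit cube refer to the uniform distribution.

\subsection{Sequential Sampling Procedure}

Let $F(x)=\int f(x,u)\,du$, let $X^*$ be the set of optimal solutions of \eqref{SP}, and let $\mathcal G_x=F(x)-\min_XF$ be the optimality gap of $x$. Iteration $k$ has a candidate $x_k$ and a sample $S_k$ of size $n_k$. With $F_k(x)=n_k^{-1}\sum_{u\in S_k}f(x,u)$ and $x_k^*\in\arg\min_XF_k$, the single replication procedure of \citet{bayraksan2006} computes
\[
\GAP_k=F_k(x_k)-F_k(x_k^*)
\]
and the sample variance $\SV_k$ of the values $f(x_k,u)-f(x_k^*,u)$, $u\in S_k$. Given $h>h'>0$ and $\varepsilon>\varepsilon'>0$, the sequential procedure of \citet{bayraksan2011} stops at
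\begin{equation}\label{eq:T}
T=\inf\big\{k\ge1:\ \GAP_k\le h'\sqrt{\SV_k}+\varepsilon'\big\}
\end{equation}
and reports $[0,h\sqrt{\SV_T}+\varepsilon]$ as a confidence interval for $\mathcal G_{x_T}$. The sublinear sample sizes are nondecreasing integers $n_k\ge2$ with
\begin{equation}\label{eq:nk}
n_k\ge(h-h')^{-2}\,(c_p+2p\ln^2k),
\end{equation}
where $p>0$, and $c_p\ge1$ is determined by $p$ and the confidence level. The superlinear sample sizes grow like $k^q$ with $q>1$.

\subsection{Latin Hypercubes and the Cost of Growth}

The \emph{$n$-strata} are the intervals $I_{n,i}=[\frac{i-1}n,\frac in)$, $i=1,\ldots,n$. A \emph{design} of size $n$ is a multiset $S$ of $n$ points in $[0,1)^d$. Differences and symmetric differences ($\triangle$) of multisets are counted with multiplicity. Let $v(S)$ be the largest number, over the $d$ coordinates, of $n$-strata that contain that coordinate of no point of $S$. The design is \emph{Latin} if $v(S)=0$. A \emph{standard LHS sample} is generated column by column, independently, by drawing one uniform value in each stratum and putting these values in uniformly random order.

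A \emph{schedule} is a deterministic sequence of positive integers $n_1<\cdots<n_K$. When a sequential procedure repeats a size, it keeps its sample, so repetitions can be ignored. For designs $S_1,\ldots,S_K$ of these sizes, define
\[
c_k=|S_{k+1}\setminus S_k|,\qquad \NEW=n_1+\sum_{k=1}^{K-1}c_k,\qquad \EMP=\sum_{k=1}^Kv(S_k).
\]
So $\NEW$ counts insertions and $\EMP$ counts empty strata. We will often use the relations
\[
c_k\ge n_{k+1}-n_k\ge1,\qquad |S_k\sd S_{k+1}|\le2c_k,\qquad \NEW\ge n_K.
\]

\section{Sequential Sampling with Growing Latin Hypercubes}
\label{sec:proc}

\subsection{Problem Class and Assumptions}

The results on the cost of growth need no assumptions on \eqref{SP}. For the statistical results, let $\mathrm{BV}(C,V)$ be the class of Borel functions $g:[0,1)^d\to[-C,C]$ whose total variation along every line parallel to a coordinate axis is at most $V$. No condition is placed on mixed differences. For sequential sampling we assume the following.
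\begin{description}
\item[(A1)] $X$ is a nonempty compact subset of a Euclidean space, $f$ is Borel, and $f(\cdot,u)$ is continuous for almost every $u$.
\item[(A2)] There are $C,V>0$ such that $f(x,\cdot)\in\mathrm{BV}(C,V)$ for all $x\in X$.
\item[(A3)] The sequence $\{x_k\}$ is independent of $\{S_k\}$ and has a limit point in $X^*$ with probability one.
\end{description}
Apart from the bound $V$, these conditions are also imposed by \citet{park2020}. Suppose $|f|\le C$. If the cost is monotone, convex or concave in each component of $\xi$, then it is monotone on at most two pieces of each coordinate line, and (A2) holds with $V=4C$. This covers bounded two-stage linear programs with fixed recourse whose random data are the components of $\tilde\xi$. Assumption (A2) also holds whenever $\tilde\xi$ has finite support, as it does in all eight test problems of that paper.

\subsection{The Growth Procedure}

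Two values in neighboring strata of a standard LHS sample can be arbitrarily close, so they may share a stratum after $n$ changes. Values that are at least $1/m$ apart never share an $n$-stratum when $n\ge m$. We therefore keep a well-spaced part of the sample, called the frame, and redraw only the rest.

\medskip\noindent\textbf{Frame.} Given integers $m\ge1$ and $0\le b\le m$, do the following independently for each coordinate.
\begin{enumerate}
\item[(i)] Omit a uniformly random set of $b$ of the $m$-strata.
\item[(ii)] For each maximal run of consecutive remaining strata, draw an independent uniform $U\in[0,1)$, and place the value $(i-1+U)/m$ in every stratum $I_{m,i}$ of the run.
\item[(iii)] Put the $m-b$ values in uniformly random order.
\end{enumerate}
The rows of the resulting array are the frame points. Within a column, any two values are at least $1/m$ apart.

\medskip\noindent\textbf{Fillers.} Let $n\ge m$. In each coordinate, the frame leaves exactly $n-m+b$ of the $n$-strata empty. Independently for each coordinate, draw one uniform value in each empty stratum and put these values in uniformly random order. The rows of this array are the fillers. The frame and the fillers together form a Latin design of size $n$.

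\medskip
Algorithm~\ref{alg} replaces the frame once the accumulated excess $\sum(n_k-m)$ exceeds $m$. Its parameter $\Gamma$ bounds the worst-case variance ratio. The basic version takes $\Gamma=\infty$, so that $b=0$.

\begin{algorithm}[htb]
\caption{Growing a Latin hypercube, with parameter $\Gamma\in[8,\infty]$}
\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\ldots$}
\If{$k=1$ or $w+(n_k-m)>m$}
\State Set $m=n_k$, $b=\lceil8m/\Gamma\rceil$ and $w=0$, and draw a new frame
\EndIf
\State Set $w=w+(n_k-m)$
\State Draw new fillers for size $n_k$, and let $S_k$ consist of the frame and these fillers
\EndFor
\end{algorithmic}
\end{algorithm}

The ingredients have precedents. With $b=0$, the frame is a randomly shifted version of the lattice sample of \citet{patterson1954}. Empty strata are filled with a smaller Latin hypercube by \citet{wang2003} and \citet{boschini2025}. The replacement rule is the usual rent-or-buy rule \citep{karlin1988}.

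As an illustration, the sublinear schedule that \citet{park2020} use for their large problems begins with the sizes $500$, $512$, $528$, $548$, $564$, $576$. Redrawing inserts 3,228 scenarios over these six iterations. Algorithm~\ref{alg} with $\Gamma=\infty$ inserts 728.

\section{Theoretical Analysis}
\label{sec:the}

\subsection{Preliminaries}

We write $\{y\}$ for the fractional part of $y$ and $\|y\|$ for its distance to the nearest integer, and we set $\ee(y)=\exp(2\pi\mathrm iy)$. For a finite set $L\subset[0,1)$, a frequency $\omega$ and a positive integer $Q$, let
\[
M(L;\omega,Q)=\sum_{t=1}^Q\bigg|\sum_{y\in L\cap I_{Q,t}}\ee(\omega y)\bigg|.
\]
We call the intervals $I_{Q,t}$ \emph{bins}. The quantity $M$ measures periodicity at frequency $\omega$ while allowing the phase to change from bin to bin. Clearly,
\begin{equation}\label{eq:lip}
|M(L;\omega,Q)-M(L';\omega,Q)|\le|L\sd L'|.
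\end{equation}

The first lemma shows that one cheap enlargement already forces periodicity.

\begin{lem}\label{lem:peak}
Let $L,L'\subset[0,1)$ be Latin of sizes $n<n'$, and let $r$ be an integer with $|L\sd L'|\le r\le n/576$. Then $M(L;jn,36r)\ge n/32$ for some $j\in\{1,2,3\}$.
\end{lem}

\begin{proof}
Put $Q=36r\le n/16$ and $\Delta=n'-n$, so that $1\le\Delta\le r$. Define
\[
\delta(y)=|L'\cap[0,y)|-|L\cap[0,y)|-\Delta y.
\]
If $y\in L$, then exactly $\lfloor ny\rfloor$ points of $L$ lie to its left, and similarly for $L'$. Hence
\begin{equation}\label{eq:key}
\delta(y)=\{ny\}-\{n'y\}\qquad\text{for all }y\in L\cap L'.
\end{equation}

Call a bin \emph{good} if it contains no point of $L\sd L'$ and $\|\Delta y\|\ge\frac13$ throughout it. The second condition holds for every bin that meets the set $\{y:\|\Delta y\|\ge\frac13+\frac1{36}\}$, because $\Delta/Q\le\frac1{36}$. That set has measure $\frac13-\frac2{36}$. The bins that meet $L\sd L'$ have total length at most $r/Q=\frac1{36}$. So at least $Q/4$ bins are good. Each bin contains at least $n/Q-2$ points of $L$, and the good bins together contain at least $n/4-Q/2\ge7n/32$ of them.

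On a good bin $I$ we have $\delta(y)=z-\Delta y$ for a fixed integer $z$. Therefore either $\delta\ge\frac13$ throughout $I$ or $\delta\le-\frac13$ throughout $I$. All points of $L\cap I$ belong to $L'$. By \eqref{eq:key}, they all satisfy $\{ny\}\ge\frac13$ in the first case and $\{ny\}<\frac23$ in the second. Taking $\theta=\frac16$ or $\theta=\frac56$ accordingly, we obtain $\cos2\pi(ny-\theta)\le\frac12$ for all $y\in L\cap I$.

Now apply the identity
\[
1+3\cos\alpha+3\cos2\alpha+\cos3\alpha=4\big(\cos\alpha-\tfrac12\big)(1+\cos\alpha)^2
\]
with $\alpha=2\pi(ny-\theta)$. Its right side is nonpositive. Summing over $y\in L\cap I$ gives
\[
|L\cap I|\le3|s_1|+3|s_2|+|s_3|,\qquad\text{where } s_j=\sum_{y\in L\cap I}\ee(jny).
\]
Summing over the good bins yields $7n/32\le7\max_{j\le3}M(L;jn,Q)$.
\end{proof}

The second lemma limits the number of periodicities of one set. Its proof is an almost-orthogonality argument of the kind used for the large sieve \citep{montgomery1978}. From now on, $\Lambda=2^{20}$.

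\begin{lem}\label{lem:few}
Let $L\subset[0,1)$ be Latin of size $n$. Consider pairs $(\omega_i,Q_i)$ such that
\[
0<\omega_i\le6n,\qquad Q_i\le n/2000,\qquad M(L;\omega_i,Q_i)\ge n/64,
\]
and $|\omega_i-\omega_l|\ge\Lambda(Q_i+Q_l)$ for $i\ne l$. Then there are fewer than $\Lambda$ pairs.
\end{lem}

\begin{proof}
Suppose there are $\Lambda$ such pairs. Let $\phi_i(y)=w_i(y)\ee(\omega_iy)$ on $[0,1)$ and $\phi_i=0$ elsewhere. Here $w_i$ has modulus one, is constant on each of the $Q_i$ bins, and is chosen so that $\sum_{y\in L}\phi_i(y)=M(L;\omega_i,Q_i)$. For $i\ne l$, the product $w_i\overline{w_l}$ is constant on each of at most $Q_i+Q_l$ intervals that partition $[0,1)$. Therefore
\[
\bigg|\int\phi_i\overline{\phi_l}\bigg|\le\frac{Q_i+Q_l}{\pi|\omega_i-\omega_l|}\le\frac1\Lambda .
\]
It follows that $\int|\sum_ia_i\phi_i|^2\le2\Lambda$ whenever all $|a_i|=1$.

Let $\ell=1/(12n)$ and $\rho=\ell^{-1}\sum_{y\in L}\mathbf 1_{[y,y+\ell)}$. An interval of length $\ell$ contains at most two points of $L$. So $\rho\le24n$, and since $\int\rho=n$, we have $\int\rho^2\le24n^2$. If $[y,y+\ell)$ lies within one of the $Q_i$ bins, then
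\[
\frac1\ell\int_y^{y+\ell}\phi_i=\kappa_i\,\phi_i(y),\qquad\text{where }\kappa_i=\frac1\ell\int_0^\ell\ee(\omega_it)\,dt.
\]
We have $2/\pi\le|\kappa_i|\le1$ because $\omega_i\ell\le\frac12$. At most $2Q_i$ points of $L$ violate the condition on $[y,y+\ell)$, and for each of them the two sides differ by at most $2$. Hence
\[
\bigg|\int\rho\,\phi_i\bigg|\ge\frac2\pi\cdot\frac n{64}-4Q_i\ge\frac n{128}.
\]
Choose $a_i$ so that $a_i\int\rho\phi_i\ge0$. The Cauchy--Schwarz inequality gives $(\Lambda n/128)^2\le24n^2\cdot2\Lambda$. Thus $\Lambda\le48\cdot128^2<2^{20}$, a contradiction.
\end{proof}

The last lemma transfers variance bounds from one dimension to $d$ dimensions. It is an operator form of the ANOVA argument of \citet{owen1997}.

\begin{lem}\label{lem:tensor}
Let $Y$ be a random $s\times d$ array with rows $Y_1,\ldots,Y_s$ and IID columns. Suppose each column is exchangeable and has uniform entries. Let $W\ge2s$. If $\var(\sum_i\phi(Y_{i1}))\le W\var(\phi)$ for all $\phi\in L^2[0,1)$, then $\var(\sum_ig(Y_i))\le W\var(g)$ for all $g\in L^2([0,1)^d)$.
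\end{lem}

\begin{proof}
We may assume $s\ge2$. Define an operator $R$ by $\langle R\phi,\psi\rangle=\e{\phi(Y_{11})\psi(Y_{21})}$. It is self-adjoint, has norm at most one, and fixes constants. For $\phi$ with mean zero and variance one, the hypothesis gives $0\le s+s(s-1)\langle R\phi,\phi\rangle\le W$. Because $W\ge2s$, the norm of $R$ on mean-zero functions is at most $\lambda=(W-s)/(s(s-1))$.

The columns are independent, so $\e{g(Y_1)g(Y_2)}=\langle R^{\otimes d}g,g\rangle$. The mean-zero functions on the cube form the orthogonal sum of the nonconstant ANOVA subspaces, each of which is invariant under $R^{\otimes d}$. On each of them, at least one factor of $R^{\otimes d}$ has norm at most $\lambda$ and the others have norm at most one. Hence $\var(\sum_ig(Y_i))\le(s+s(s-1)\lambda)\var(g)=W\var(g)$.
\end{proof}

\subsection{Minimum Cost under an Arbitrary Schedule}

For a schedule $n_1<\cdots<n_K$, define
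\[
\Psi=\min_B\bigg\{\sum_{m\in B}m+\sum_{k=1}^K\dist(n_k,B)\bigg\},
\]
where $B$ ranges over the nonempty finite sets of positive integers. This is a facility location problem in which opening a facility at $m$ costs $m$ and each sample size pays its distance to the nearest facility.

\begin{thm}\label{thm:main}
Let $A=10^{12}$. The following hold for every dimension and every schedule.
\begin{enumerate}
\item[(i)] For any designs $S_1,\ldots,S_K$ of sizes $n_1,\ldots,n_K$, there is a nonempty set $B\subseteq\{n_1,\ldots,n_K\}$ with
\[
\sum_{m\in B}m\le A\cdot\NEW\qquad\text{and}\qquad\sum_{k=1}^K\dist(n_k,B)\le A\,(\NEW+\EMP).
\]
\item[(ii)] The minimum of $\NEW$ over all sequences of Latin designs lies between $\Psi/(2A)$ and $2\Psi$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} Step 1 reduces the problem to one-dimensional Latin designs. Step 2 divides the iterations into windows in which the sample changes little. Step 3 shows that a bounded number of facilities serves each window.

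\medskip\noindent\textbf{\underline{Step 1.}}
Write $v_k=v(S_k)$, and let $Y_k$ be the multiset of first coordinates of $S_k$. Form a Latin set $L_k\subset[0,1)$ by taking one point of $Y_k$ from each occupied $n_k$-stratum and an arbitrary point from each empty one. Then $|L_k\sd Y_k|\le2v_k$, so for $l<k$,
\begin{equation}\label{eq:drift}
|L_l\sd L_k|\le2v_l+2v_k+2(c_l+\cdots+c_{k-1}).
\end{equation}
For $k<K$, put $r_k=2(c_k+v_k+v_{k+1})$. Then $|L_k\sd L_{k+1}|\le r_k$ and $\sum_kr_k\le4(\NEW+\EMP)$.

\medskip\noindent\textbf{\underline{Step 2.}}
Let $\eta=10^{-5}$. Partition $\{1,\ldots,K\}$ from left to right into windows. The window that starts at $s$ ends at the largest $t\le K$ with $c_s+\cdots+c_{t-1}\le\eta n_s$. Within this window, $n_s\le n_k\le(1+\eta)n_s$. Every window except the last satisfies $c_s+\cdots+c_t>\eta n_s$, and the last satisfies $n_s\le\NEW$. Therefore
\begin{equation}\label{eq:windows}
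\sum_{\text{windows}}n_s\le(\eta^{-1}+1)\,\NEW.
\end{equation}

\medskip\noindent\textbf{\underline{Step 3.}}
Fix a window with first index $s$. Call an index $k<K$ in it \emph{light} if $r_k\le\eta n_s$. An index $k<K$ in the window that is not light satisfies $|n_k-n_s|\le\eta n_s<r_k$.

Suppose there are light indices. Let $l$ be the first one, and put $L=L_l$ and $n=n_l$. For a light $k$, set $Q_k=36r_k\le n/2000$. Lemma~\ref{lem:peak}, applied to $L_k$ and $L_{k+1}$, gives $j_k\in\{1,2,3\}$ with $M(L_k;j_kn_k,Q_k)\ge n_k/32$. By \eqref{eq:drift}, $|L\sd L_k|\le4\eta n$. So \eqref{eq:lip} yields
\[
M(L;j_kn_k,Q_k)\ge n/32-4\eta n\ge n/64 .
\]
We also have $j_kn_k\le6n$.

For each $j\in\{1,2,3\}$, go through the light indices with $j_k=j$ in order of nondecreasing $Q_k$. Select $k$ if $|n_k-n_{k'}|\ge\Lambda(Q_k+Q_{k'})$ for every $k'$ already selected for this $j$. Lemma~\ref{lem:few}, applied to $L$ and the pairs $(jn_k,Q_k)$, shows that fewer than $\Lambda$ indices are selected. By the order of selection, every light $k$ has a selected $k'$ with $|n_k-n_{k'}|\le2\Lambda Q_k=72\Lambda r_k$.

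Let $B$ consist of $n_K$ and, from each window, the size $n_s$ and the selected sizes. Each window contributes at most $3\Lambda$ sizes, none larger than $2n_s$. By \eqref{eq:windows},
\[
\sum_{m\in B}m\le\big(1+6\Lambda(\eta^{-1}+1)\big)\NEW\le A\cdot\NEW.
\]
Moreover, $\sum_k\dist(n_k,B)\le72\Lambda\sum_kr_k\le288\Lambda(\NEW+\EMP)$. This proves (i).

\medskip\noindent\textit{(ii)} The lower bound is (i) with $\EMP=0$. For the upper bound, take an optimal $B$ and assign each $k$ to the element $m\in B$ nearest to $n_k$, breaking ties downward. The indices assigned to one $m$ are consecutive. Let $G_m=\{0,\frac1m,\ldots,\frac{m-1}m\}$. Form a Latin set $L_k$ by taking one point of $G_m$ from each $n_k$-stratum that meets $G_m$ and an arbitrary point from each other stratum. Then $L_k\supseteq G_m$ if $n_k\ge m$, and $L_k\subseteq G_m$ otherwise. In both cases $|L_k\sd G_m|=|n_k-m|$.

Let $S_k=\{(y,\ldots,y):y\in L_k\}$. The first index assigned to $m$ needs at most $m+|n_k-m|$ insertions. Each later one needs at most $|n_{k-1}-m|+|n_k-m|$. Summing gives $\NEW\le2\Psi$.
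\end{proof}

The lower bound holds for every realization of a randomized method, even one that knows the schedule in advance. The diagonal designs in part (ii) are useless for integration, which is the reason for Algorithm~\ref{alg}. Before analyzing it, we make the lower bound explicit.

\begin{cor}\label{cor:lower}
\begin{enumerate}
\item[(i)] Suppose $t$ sizes in the schedule are at least $n$ and pairwise at least $\Delta$ apart, where $0<\Delta\le n$. Then every sequence of Latin designs has $\NEW\ge t\sqrt{n\Delta}/(16A)$.
\item[(ii)] For the schedule $1,\ldots,N$, every sequence of designs satisfies
\[
\NEW\cdot(\NEW+\EMP)\ge N^3/(192A^2).
\]
\end{enumerate}
\end{cor}

\begin{proof}
\textit{(i)} Take any $B$, and let $\varrho=\sqrt{n\Delta}/2\le n/2$. If at least half of the $t$ sizes are at distance $\varrho$ or more from $B$, the distances sum to at least $t\sqrt{n\Delta}/4$. Otherwise, more than $t/2$ sizes are within distance less than $\varrho$ of elements of $B$. These elements exceed $n/2$, and each is that close to at most $2\varrho/\Delta+1\le2\sqrt{n/\Delta}$ of the sizes. So they sum to at least $t\sqrt{n\Delta}/8$. Hence $\Psi\ge t\sqrt{n\Delta}/8$, and Theorem~\ref{thm:main}(ii) applies.

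\textit{(ii)} Let $\varrho=N^2/(48A\cdot\NEW)$. If $\varrho<1$, the claim follows from $\NEW\ge N$. Otherwise $1\le\varrho\le N/4$. The set $B$ of Theorem~\ref{thm:main}(i) has at most $4A\cdot\NEW/N$ elements above $N/4$. So at most $3\varrho\cdot4A\cdot\NEW/N=N/4$ integers in $[N/2,N]$ are within distance less than $\varrho$ of $B$. At least $N/4$ integers remain, which gives $A(\NEW+\EMP)\ge N\varrho/4$.
\end{proof}

For a sequence without removals that leaves at most $D$ strata empty, part (ii) gives $N=O(D+1)$. This special case recovers the linear order in Konyagin's theorem, with a much worse constant.

\subsection{Optimal Growth under a Variance Guarantee}

We say that a random design $S$ of size $n$ has \emph{variance ratio at most $\Gamma$} if
\begin{equation}\label{eq:ratio}
\mathbb E\bigg[\Big(\sum_{u\in S}g(u)-n\int g\Big)^2\bigg]\le\Gamma\,n\var(g)\qquad\text{for all }g\in L^2([0,1)^d).
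\end{equation}
IID satisfies \eqref{eq:ratio} with $\Gamma=1$, and AV and standard LHS satisfy it with $\Gamma=2$.

\begin{thm}\label{thm:alg}
For every dimension, every schedule and every $\Gamma\in[8,\infty]$, Algorithm~\ref{alg} produces Latin designs with the following properties.
\begin{enumerate}
\item[(i)] $\NEW\le5n_K\sqrt K+\sum_{k=1}^K\lceil8n_k/\Gamma\rceil$.
\item[(ii)] Every frame point and every filler is uniformly distributed on $[0,1)^d$.
\item[(iii)] If $\Gamma<\infty$, every $S_k$ has variance ratio at most $\Gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} Let $m_1<m_2<\cdots$ be the successive values of $m$, and let $t_i$ be the number of iterations that use the $i$th frame. This frame and its fillers account for at most $2m_i+t_i\lceil8m_i/\Gamma\rceil$ insertions. If the frame is replaced, the replacement rule gives $m_i<t_i(m_{i+1}-m_i)$. Then $m_{i+1}\le2t_i(m_{i+1}-m_i)$, and so $m_{i+1}\le\sqrt{2n_Kt_i(m_{i+1}-m_i)}$. By the Cauchy--Schwarz inequality, $\sum_im_i\le n_1+n_K\sqrt{2K}$. The claim follows because $2+2\sqrt2<5$.

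\textit{(ii)} An entry of the frame lies in a uniformly chosen $m$-stratum and is uniform within it. An $n$-stratum contains at most one frame value of a given column, and the expected number it contains is $(m-b)/n$. So all $n$-strata are equally likely to be empty. Since the number of empty strata is fixed, a filler entry is equally likely to fall in each stratum, and it is uniform there. Finally, the columns are independent.

\textit{(iii)} Here $b\ge1$. We verify the hypothesis of Lemma~\ref{lem:tensor}, with $W=2mn/b$, separately for the frame and the fillers. Let $\phi\in L^2[0,1)$ have mean zero.

For the frame, write $\phi=\bar\phi+\phi^\circ$, where $\bar\phi$ is the average of $\phi$ on each $m$-stratum. Given the omitted strata, the sum of $\phi^\circ$ over a column has mean zero. It is therefore uncorrelated with the sum of $\bar\phi$. The latter is the total of a sample without replacement, and its variance is at most $m\var(\bar\phi)$. Let $\sigma_i^2=m\int_{I_{m,i}}(\phi^\circ)^2$. Strata $i$ and $l$ lie in a common run with probability at most $(1-b/m)^{|i-l|}$, and different runs have independent shifts. So the variance of the sum of $\phi^\circ$ is at most
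\[
\sum_{i,l}(1-b/m)^{|i-l|}\sigma_i\sigma_l\le\frac{2m}b\sum_i\sigma_i^2=\frac{2m^2}b\var(\phi^\circ).
\]
The sum of $\phi$ over a frame column thus has variance at most $(2m^2/b)\var(\phi)\le W\var(\phi)$.

For the fillers, use the same decomposition with $n$-strata. Given the frame, the sum of $\phi^\circ$ over a filler column has mean zero and variance at most $n\var(\phi^\circ)$. Because the whole design is Latin, the sum of $\bar\phi$ over the fillers is the negative of its sum over the frame. By the previous paragraph, its variance is at most $W\var(\bar\phi)$. The total variance is again at most $W\var(\phi)$.

By Lemma~\ref{lem:tensor}, the sums of $g$ over the frame and over the fillers each have variance at most $W\var(g)$. Their total is unbiased by (ii) and has variance at most $4W\var(g)\le\Gamma n\var(g)$.
\end{proof}

With $\Gamma=\infty$, Theorem~\ref{thm:alg}(i) matches Corollary~\ref{cor:lower}(i) whenever a fixed fraction of the sizes are of order $n_K$ and are spaced at order $n_K/K$. So $n_K\sqrt K$ is the optimal order for the schedules $n_k=kn_1$ and, as $K\to\infty$, for the superlinear schedules. The next theorem shows that the term involving $\Gamma$ is also necessary, at every single step.

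\begin{thm}\label{thm:var}
Let $S$ and $S'$ be random Latin designs of sizes $n<n'$ with any joint distribution. If $S$ has variance ratio at most $\Gamma$, where $\Gamma\ge1$, then
\[
\e{|S'\setminus S|}\ge10^{-7}\,n/\Gamma.
\]
\end{thm}

\begin{proof}
Let $\gamma=\e{|S'\setminus S|}\ge1$ and $r=\lfloor4\gamma\rfloor$. If $r>n/576$, there is nothing to prove. Otherwise let $Q=36r\le n/16$, let $L$ and $L'$ be the sets of first coordinates, and put $s_{j,t}=\sum_{y\in L\cap I_{Q,t}}\ee(jny)$. By Markov's inequality, $|L\sd L'|\le r$ with probability at least $\frac12$. Applying Lemma~\ref{lem:peak} and the Cauchy--Schwarz inequality on this event, we obtain
\[
\sum_{j=1}^3\sum_{t=1}^Q\e{|s_{j,t}|^2}\ge\frac12\cdot\frac{(n/32)^2}Q .
\]
On the other hand, $s_{j,t}=\sum_{u\in S}g(u)$ for $g(u)=\ee(jnu_1)\mathbf 1\{u_1\in I_{Q,t}\}$. This function satisfies $\int|g|^2=1/Q$ and $|n\int g|\le1$. Applying \eqref{eq:ratio} to its real and imaginary parts gives $\e{|s_{j,t}|^2}\le2\Gamma n/Q+2$. So the double sum is at most $6\Gamma n+6Q\le7\Gamma n$. Therefore $144\gamma\ge Q\ge n/(14336\,\Gamma)$.
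\end{proof}

\begin{cor}
The orders in Table~\ref{tb:summary} are correct, with absolute constants.
\end{cor}

\begin{proof}
The first row follows from Corollary~\ref{cor:lower}(ii) and Theorem~\ref{thm:alg}. The second follows from the same results and Theorem~\ref{thm:var}. In the third row $\EMP\le ND$, so Corollary~\ref{cor:lower}(ii) gives the lower bound. For the upper bound $N^2/D$, draw a frame with $b=0$ every $D$ iterations and append arbitrary points in between. This leaves fewer than $D$ strata empty and uses at most $N+N\lceil N/D\rceil\le3N^2/D$ insertions. The upper bound $N^{3/2}$ is the first row.
\end{proof}

Theorem~\ref{thm:var} also has a consequence for a fixed integrand. Suppose an infinite sequence of Latin designs gives unbiased averages and satisfies $\e{c_k}=o(n_k)$. Then the variance ratios are unbounded. By the uniform boundedness principle, there is a single $g\in L^2$ whose sample averages do not have variance $O(1/n_k)$. Any method with sublinear cost per step must therefore restrict the integrand, as we do next.

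\subsection{Variance Reduction, Finite Stopping and Asymptotic Validity}

For $g\in L^2([0,1)^d)$, let $\tau^2(g)$ be the variance of the residual that remains after the best additive approximation is subtracted from $g$. For a standard LHS sample of size $s$ and bounded $g$, the centered sum has variance $s\tau^2(g)+o(s)$ \citep{stein1987}. After division by $\sqrt s$, it converges in distribution to $N(0,\tau^2(g))$ \citep{owen1992}. The basic version of Algorithm~\ref{alg} has the same limits.

\begin{thm}\label{thm:clt}
Run Algorithm~\ref{alg} with $\Gamma=\infty$. Let $g\in\mathrm{BV}(C,V)$ and $Z_k=\sum_{u\in S_k}g(u)-n_k\int g$.
\begin{enumerate}
\item[(i)] As $n_k\to\infty$, $\var(Z_k)/n_k\to\tau^2(g)$ and $Z_k/\sqrt{n_k}\Rightarrow N(0,\tau^2(g))$.
\item[(ii)] For all $k$ and $t\ge0$, $\p{Z_k\le-6dV-t}\le\exp\big(-t^2/(4n_kC^2)\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Step 1 couples the frame and the fillers with two standard LHS samples. Steps 2 and 3 derive (i) and (ii). Write $n=n_k$, and let $m$ be the size of the current frame.

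\medskip\noindent\textbf{\underline{Step 1.}}
Consider either the frame or the fillers, and suppose this block has $s\ge1$ points. Let $y_{j,1}<\cdots<y_{j,s}$ be the values in its $j$th column. The frame is Latin of size $m$ and the whole design is Latin of size $n$. So, for either block, the number of these values in $[0,y)$ differs from $sy$ by at most $2$. Taking $y=y_{j,i}$ and $y\downarrow y_{j,i}$ shows that $y_{j,i}\in J_i=[\frac{i-2}s,\frac{i+1}s]$.

Draw independent uniform values $y'_{j,i}\in I_{s,i}\subset J_i$. For $a\in\{1,\ldots,s\}^d$, put $y(a)=(y_{1,a_1},\ldots,y_{d,a_d})$, define $y'(a)$ in the same way, and let $\beta(a)=|g(y(a))-g(y'(a))|$. The intervals $J_i$ fall into three families with disjoint interiors. Hence $\sum_i|\phi(y_{j,i})-\phi(y'_{j,i})|\le3V$ for every $\phi$ of variation at most $V$. Changing one coordinate at a time, we obtain
\begin{equation}\label{eq:beta}
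s^{-d}\sum_a\beta(a)\le3dV/s.
\end{equation}

The points of the block are $y(a^1),\ldots,y(a^s)$, where $a^i=(\pi_1(i),\ldots,\pi_d(i))$ for independent uniform permutations $\pi_j$. The permutations of the two blocks are independent of each other and of all the values. So the points $y'(a^1),\ldots,y'(a^s)$ form a standard LHS sample, and the two samples obtained from the two blocks are independent.

\medskip\noindent\textbf{\underline{Step 2.}}
Condition on the values, and regard $\beta$ as a step function on the grid of $s$-strata. Lemma~\ref{lem:tensor} applies to standard LHS with $W=2s$. Together with $\beta\le2C$ and \eqref{eq:beta}, it gives
\[
\mathbb E\Big[\Big(\sum_i\beta(a^i)\Big)^2\Big]\le(3dV)^2+2s\cdot2C\cdot\frac{3dV}s\le(3dV+2C)^2.
\]
So $Z_k$ is within $6dV+4C$, in $L^2$, of $Z'+Z''$, where $Z'$ and $Z''$ are the centered sums over independent standard LHS samples of sizes $m$ and $n-m$. By Stein's result, $\var(Z'+Z'')=n\tau^2(g)+o(n)$. Along any subsequence on which $m/n$ converges, the two cited results give $(Z'+Z'')/\sqrt n\Rightarrow N(0,\tau^2(g))$. This proves (i).

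\medskip\noindent\textbf{\underline{Step 3.}}
For a block, let $\bar g=s^{-d}\sum_ag(y(a))$. The corresponding average of $g(y'(a))$ has expectation $\int g$. Taking expectations over $y'$ in \eqref{eq:beta} therefore gives $|s\bar g-s\int g|\le3dV$.

We use the permanent inequality of \citet{carlen2006}: for a uniform permutation $\pi$ and nonnegative functions $G_i$ on $\{1,\ldots,s\}$,
\[
\mathbb E\Big[\prod_iG_i(\pi(i))\Big]\le\prod_i\Big(\frac1s\sum_lG_i(l)^2\Big)^{1/2}.
\]
Applying it to $\pi_d,\ldots,\pi_1$ in turn gives $\e{\prod_iG(a^i)}\le(s^{-d}\sum_aG(a)^2)^{s/2}$ for any $G\ge0$. Take $G(a)=\exp(-\theta(g(y(a))-\bar g))$. By Hoeffding's lemma, the right side is at most $\exp(s\theta^2C^2)$. The two blocks are independent given the values, so for $\theta\ge0$,
\[
\e{\exp(-\theta Z_k)}\le\exp(6dV\theta+n\theta^2C^2).
\]
Markov's inequality with $\theta=t/(2nC^2)$ proves (ii).
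\end{proof}

We can now obtain the two conclusions of \citet[Theorem 1]{park2020} without redrawing the sample at each iteration.

\begin{thm}\label{thm:seq}
Suppose (A1)--(A3) hold, and fix $h'>0$, $\varepsilon>\varepsilon'>0$, $p$ and $c_p$. Let the samples be generated by Algorithm~\ref{alg} with $\Gamma=\infty$ and sizes satisfying \eqref{eq:nk}, and let $T$ be given by \eqref{eq:T}. Then
\begin{enumerate}
\item[(i)] $\p{T<\infty}=1$;
\item[(ii)] with $\Delta\varepsilon=\varepsilon-\varepsilon'$,
\[
\p{\mathcal G_{x_T}>h\sqrt{\SV_T}+\varepsilon}\le\sum_{k=1}^\infty\exp\bigg(-\frac{(n_k\Delta\varepsilon-12dV)_+^2}{16\,n_kC^2}\bigg),
\]
and the right side tends to zero as $h\downarrow h'$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{(i)} For $\zeta>0$, let $w_\zeta(u)$ be the supremum of $|f(x,u)-f(x',u)|$ over $x,x'\in X$ within distance $\zeta$. By (A1) and bounded convergence, $\int w_\zeta\to0$ as $\zeta\downarrow0$. In particular, $F$ is continuous. For a finite $\zeta$-net $X_\zeta\subseteq X$, Theorem~\ref{thm:alg}(ii) gives
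\[
\mathbb E\Big[\sup_X|F_k-F|\Big]\le\sum_{x\in X_\zeta}\e{|F_k(x)-F(x)|}+2\int w_\zeta .
\]
The sum tends to zero by Theorem~\ref{thm:clt}(i). Hence $\sup_X|F_k-F|\to0$ in probability.

Now condition on the candidates. By (A3), this does not change the distribution of the samples, and $\mathcal G_{x_k}\to0$ along a subsequence. Since $\GAP_k\le\mathcal G_{x_k}+2\sup_X|F_k-F|$, the conditional probability that $\GAP_k>\varepsilon'$ tends to zero along this subsequence. The event $T=\infty$ requires $\GAP_k>\varepsilon'$ for all $k$, so it has probability zero.

\textit{(ii)} Fix $x^*\in X^*$, and let $g_k=f(x_k,\cdot)-f(x^*,\cdot)\in\mathrm{BV}(2C,2V)$. Its integral is $\mathcal G_{x_k}$. As in \citet{bayraksan2011}, if $T=k$ and the interval misses the gap, then
\[
\frac1{n_k}\sum_{u\in S_k}g_k(u)\le\GAP_k\le h\sqrt{\SV_k}+\varepsilon'<\mathcal G_{x_k}-\Delta\varepsilon .
\]
Condition on $x_k$, apply Theorem~\ref{thm:clt}(ii), and sum over $k$ to obtain the bound. When $h-h'$ is small, $n_k\Delta\varepsilon\ge24dV$ for all $k$, and the $k$th term is at most $\exp(-n_k(\Delta\varepsilon)^2/(64C^2))$. By \eqref{eq:nk} and dominated convergence, the sum tends to zero.
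\end{proof}

The averaged two-replication procedure can use two independent copies of Algorithm~\ref{alg} with sizes $n_k/2$. The proof is the same. In (ii), one of the two averages must deviate by $\Delta\varepsilon$, so the bound holds with $n_k/2$ in place of $n_k$ and an extra factor of two. These bounds rely on the slack $\Delta\varepsilon$ and are informative only when $n_1$ is large compared with $(C/\Delta\varepsilon)^2$.

\section{Further Analysis: Recalling Discarded Points}
\label{sec:recall}

Suppose every point ever generated is stored and can rejoin the sample at no cost. The relevant count is then the number of distinct points. In fixed dimension it can be nearly linear, even when each sample has exactly the standard LHS distribution.

We need a threshold theorem of \citet{frankston2021}, in the quantitative form of \citet[Theorem 3 and Lemma 10]{bell2023}. Let $\mathcal H$ be a family of $n$-element subsets of a finite set, and suppose that any $r$ elements lie together in at most a fraction $\kappa^{-r}$ of its members, for every $r$. If each element is kept independently with probability at least $48\kappa^{-1}\log_2(n/\alpha)$, then the kept elements contain a member of $\mathcal H$ with probability at least $1-\alpha$. The threshold for perfect matchings in hypergraphs goes back to \citet{johansson2008}.

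\begin{prop}\label{prop:recall}
For $d\ge2$, standard LHS samples $S_1,S_2,\ldots$ of sizes $1,2,\ldots$, viewed as point sets, can be coupled so that for every $N$,
\[
\e{|S_1\cup\cdots\cup S_N|}\le192\,e^{d-1}N\log_2N+N+10^8 .
\]
\end{prop}

\begin{proof}
Let IID uniform points arrive at the times of a unit-rate Poisson process. For $n<10^4$, draw a fresh standard LHS sample. For larger $n$, divide the cube into $n^d$ cells. Call a cell occupied if it contains a point that has arrived by time $t_n=192e^{d-1}n\log_2n$.

Let $\mathcal H$ consist of the sets of $n$ cells that use every stratum of every coordinate once. Any $r\le n$ cells lie in at most a fraction $((n-r)!/n!)^{d-1}\le\kappa^{-r}$ of these sets, where $\kappa=(n/e)^{d-1}$. Put $\vartheta=96\kappa^{-1}\log_2n\le\frac12$. The cells are occupied independently with probability $1-e^{-2\vartheta}\ge\vartheta$. So, with probability at least $1-1/n$, some member of $\mathcal H$ is fully occupied. In that case, choose such a member uniformly, and choose uniformly one of the points that have arrived in each of its cells. Otherwise, draw a fresh standard LHS sample.

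The distribution of the chosen member is invariant under permutations of the strata in each coordinate. These act transitively on $\mathcal H$, so the chosen member is uniform. Given the cell counts and the chosen member, the selected points are independent and uniform in their cells. Hence $S_n$ is a standard LHS sample. On average, $t_N$ points arrive by time $t_N$. The fresh samples add fewer than $10^8$ points for $n<10^4$ and at most one point in expectation for each larger $n$.
\end{proof}

This coupling requires finding perfect matchings in hypergraphs, and its bound grows exponentially in $d$. By Theorem~\ref{thm:var}, its samples must still change by a constant fraction, on average, at each step.

\section{Conclusions and Future Work}
\label{sec:con}

This paper determined the cost of keeping a growing sample Latin. The results suggest the following guidelines.
\begin{itemize}
\item For bounded stochastic programs that are monotone or convex in each random parameter, or that have finite support, the sample need not be redrawn at every iteration. A frame with fillers keeps the asymptotic variance reduction of LHS and the validity of the sequential procedure.
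\item Over $K$ iterations of a polynomial schedule, the cost falls from the order of $K$ final samples to the order of $\sqrt K$. No method that keeps the Latin property does better.
\item If the variance must stay within a constant factor of IID for all integrands, then redrawing is optimal up to a constant among methods that keep the Latin property.
\end{itemize}

Several questions remain. For the sizes $1,\ldots,N$, a frame of size $m$ in the basic algorithm lasts about $\sqrt{2m}$ iterations and accounts for about $2m$ insertions, so the total is asymptotic to $\frac{2\sqrt2}{3}N^{3/2}$. We do not know the best constant. We also do not know whether free recall allows $o(N^{3/2})$ distinct points, uniformly in the dimension, for designs with the accuracy of LHS. Finally, we have not run computational experiments. Keeping the frame correlates the stopping tests of successive iterations, and the effect of this on stopping times and small-sample coverage deserves study.

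\end{document}
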